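\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Global Exact Extremum Seeking by Output Feedback for Minimum-Phase Plants of Unknown Relative Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper presents an extremum seeking controller based on monitoring functions for SISO minimum-phase nonlinear plants whose order, relative degree and control direction are unknown. The plant may be unstable and subject to persistent matched disturbances. Its input gain may vary measurably between unknown bounds of one sign, and its drift obeys a growth condition in the output derivatives. The cost is strictly unimodal, coercive and locally H\"older, and only its noise-free value is fed back. From every initial condition, the state remains bounded and the optimization error eventually stays below any prescribed positive nonincreasing function of time. The control is bounded if an ultimate bound on the drift-to-gain ratio is available. Otherwise, it grows no faster than a prescribed, arbitrarily slow, unbounded function. We prove that no deterministic controller fed by the cost alone can ensure both convergence and bounded control on the whole class. The main idea is to use a recorded motion of the plant as a coordinate in which the unknown cost cancels.
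\end{abstract}

\section{Introduction}

Extremum seeking control (ESC) steers a plant to the optimum of an unknown map by using measured values of that map. A typical application is source seeking, where a vehicle without position or velocity sensors must find the peak of a signal field.

The classical schemes probe a stable plant with a periodic dither and achieve local or semi-global practical convergence \cite{KW,TNM}. Practical convergence for integrator chains of known length is obtained in \cite{ME}. The residual error can be removed by adapting the dither, for a class of control-affine systems \cite{S}, or by time-varying gains \cite{YDK}. For unstable plants, the recent design in \cite{GD} gives practical stabilization on a prescribed region under a matrix inequality.

A second family of schemes replaces the dither by switching \cite{DL,KU}. Our starting point is the work of Aminde, Oliveira and Hsu \cite{AOH}. Their Theorem~1 states global convergence to a small residual set for nonlinear plants of relative degree one. It requires a measurement of the argument $z$ of the cost, a norm observer, known domination functions and known lower bounds on the input gain and on the slope of the cost. Their Theorem~2 allows an uncertain relative degree, but for stable linear plants, with a slowed-down search and again with a residual set. The multivariable design in \cite{AORH} also gives practical convergence for static maps and stable linear dynamics. Among other recent dither-free results, \cite{EF} is asymptotically exact for static maps, and \cite{K} rejects matched disturbances with local practical convergence for pre-stabilized plants.

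In this paper, we first show that, for relative degree one, a different monitoring function removes the residual set of \cite[Theorem~1]{AOH} under weaker hypotheses (Theorem~\ref{th1}). Our main result, Theorem~\ref{th2}, extends exact global convergence to every relative degree, with one controller that knows no upper bound on that degree. It applies to minimum-phase plants and unimodal costs satisfying (H1)--(H4) below. In both theorems the control is bounded by a multiple of a modulation function, which must ultimately exceed the drift-to-gain ratio. Any function that increases to infinity qualifies. Theorem~\ref{th3} shows that bounded control is impossible without some information on the drift. To our knowledge, global exact convergence from cost measurements alone has not been obtained before for unstable, persistently disturbed plants of unknown relative degree.

Two observations drive the main proof. First, if the cost is recorded during a monotone motion, the inverse of the record converts later cost values into times of passage. This coordinate is as smooth as the motion, however rough the cost may be. Second, a search that keeps passing our monitoring tests must cross the maximizer again and again, even if it was tuned for the wrong relative degree. The degree therefore never has to be identified.

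The other ingredients are borrowed. They are peak holding \cite{DL}, monitoring functions \cite{OPNH,AOH}, switching through a list of candidate controllers \cite{M,FB}, high-gain observers \cite{KP}, time-varying gains of prescribed-time type \cite{SWHK}, step halving from direct search \cite{KLT}, and the relation between switching intervals and accuracy in higher-order sliding modes \cite{L}.

The results concern a scalar decision variable, exact continuous measurements and unlimited switching frequency. Plants with unstable zeros, which \cite[Theorem~2]{AOH} admits, and costs with several local maxima are not covered.

\section{Preliminaries and problem formulation}

The letter $C$ denotes positive constants that may depend on the plant and on the solution, but not on time. Relations involving a highest derivative hold almost everywhere. We use the standard Landau--Kolmogorov inequality: if $f^{(n-1)}$ is absolutely continuous on an interval of length at least $\ell$, then on that interval
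\begin{equation}\label{LK}
\|f^{(j)}\|_\infty\le c_n\big(\ell^{-j}\|f\|_\infty+\ell^{\,n-j}\|f^{(n)}\|_\infty\big),\qquad 0\le j<n,
\end{equation}
where $c_n$ depends only on $n$.

Consider the plant in normal form
\begin{align}
\dot\eta&=\phi_0(\eta,\xi,t),\label{p1}\\
z^{(n)}&=\phi_1(\eta,\xi,t)+\phi_2(\eta,\xi,t)\,u,\label{p2}\\
y&=\Phi(z),\label{p3}
\end{align}
where $u,z,y\in\mathbb R$ and $\xi=(z,\dot z,\dots,z^{(n-1)})$. The output $y$ is measured. The relative degree $n\ge1$, the dimension of $\eta$ and all four functions are unknown. The $\phi_i$ are continuous in the state, measurable in $t$ and bounded on bounded sets. Solutions are understood in the sense of Carath\'eodory. They need not be unique, and our convergence results hold for every maximal solution. Its interval of definition is denoted by $[0,t_M)$.

\medskip\noindent\textbf{(H1)} (\emph{Minimum phase}): For every $R$ there is $R'$ such that, along any solution on any interval $[0,T)$, the bounds $\|\eta(0)\|\le R$ and $|z|\le R$ imply $\|\eta\|\le R'$.

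\medskip\noindent\textbf{(H2)} (\emph{Gain and drift}): The sign of $\phi_2$ is fixed. For every $R$ there are $c\ge1$ and $p\in[0,1)$ such that, whenever $\|\eta\|+|z|\le R$,
\[
|\phi_2|\ge\frac1c,\qquad |\phi_1|\le c\Big(1+\sum_{j=1}^{n-1}|z^{(j)}|^{n/j}\Big)^{p}.
\]

Thus the drift may grow arbitrarily in $(\eta,z)$, and like any power below $n/j$ in $z^{(j)}$. Linear growth is always allowed. Restrictions of this type are familiar in global output feedback \cite{MPD}.

\medskip\noindent\textbf{(H3)} (\emph{Cost function}): $\Phi$ is continuous, strictly increasing on $(-\infty,z^*]$ and strictly decreasing on $[z^*,\infty)$, and $\Phi(z)\to-\infty$ as $|z|\to\infty$. We write $y^*=\Phi(z^*)$.

\medskip The last assumption is not needed in Section~\ref{sec3}.

\medskip\noindent\textbf{(H4)} (\emph{Regularity}): In (H2) one also has $|\phi_2|\le c$. The map $\Phi$ is H\"older continuous on each compact interval.

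\medskip None of these constants or exponents is known to the designer. Every minimum-phase linear plant, stable or not, can be written so that it meets the conditions on $\phi_0,\phi_1,\phi_2$. Replacing $z$ by $-z$ preserves the assumptions, so we take $\phi_2>0$ in all proofs.

The designer chooses a nonincreasing \emph{tolerance} $r:[0,\infty)\to(0,1/4]$, which may decay arbitrarily fast. We set
\begin{equation}\label{h}
h(t):=r(t+1)^{t+1},\qquad \underline y_k:=y(0)-1+2^{-k},\quad k=0,1,\dots
\end{equation}
Note that $h$ is positive, nonincreasing, at most $1/4$, and tends to zero.

The controller also uses a nondecreasing \emph{modulation function} $\rho(t)\ge1$. It may be a prescribed function of time, or a causal signal that is bounded on each bounded time interval on which $z$ is bounded. Convergence will require that, along the solution,
\begin{equation}\label{D}
\limsup_{t\to\infty}\,|\phi_1/\phi_2|<\lim_{t\to\infty}\rho(t)\le\infty .
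\end{equation}

\begin{remark}[Choice of the Modulation Function]\label{rem1}
We prove boundedness of the state without using \eqref{D}. By (H2), the left side of \eqref{D} is then finite. Hence \eqref{D} holds automatically for every prescribed $\rho$ that tends to infinity. If an ultimate bound on $|\phi_1/\phi_2|$ is known, a constant $\rho$ suffices. In both cases $y$ is the only measurement.
\end{remark}

\section{Exact extremum seeking for relative degree one}\label{sec3}

\subsection{Monitoring Function Design}

Let $t_0=0$ and $i_0=1$. For $t\in[t_k,t_{k+1})$, the control and the monitoring function are
\begin{equation}\label{c1}
u=(-1)^k\big[i_k+\rho(\lfloor t\rfloor)\big],\qquad
\varphi_k(t)=\max\Big\{\max_{[t_k,t]}y-h(t_k),\ \underline y_{i_k}\Big\}.
\end{equation}
The switching time $t_{k+1}$ is the first $t>t_k$ at which $y(t)=\varphi_k(t)$, if there is one. We put $i_{k+1}=i_k+1$ if $y(t_{k+1})=\underline y_{i_k}$, and $i_{k+1}=i_k$ otherwise. Thus $y(t_k)>\varphi_k(t_k)$ for every $k$.

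\subsection{Global Convergence Result}

\begin{theorem}\label{th1}
Consider \eqref{p1}--\eqref{p3} with $n=1$ and the controller \eqref{c1}, and assume (H1)--(H3). For every initial condition: \textbf{(i)} $t_M=\infty$, the switching times do not accumulate, the state is bounded and $|u(t)|\le C+\rho(t)$; \textbf{(ii)} if \eqref{D} holds, then $z\to z^*$ and $y^*-y(t)\le r(t)$ for all large $t$.
\end{theorem}

\begin{proof}
By construction $y>y(0)-1$. So $z$ is bounded by (H3), $\eta$ is bounded by (H1), and $|\phi_1|\le c$ and $\phi_2\ge1/c$ for some $c$.

Suppose that, from some time $T$ on,
\begin{equation}\label{dom}
\phi_2|u|\ge|\phi_1|+1/c .
\end{equation}
Then $z$ moves in the direction of $u$ with speed at least $1/c$. Since $z$ is bounded, the switching never stops. Let $t_k\ge T$. If $y$ increased throughout $[t_k,t_{k+1}]$, it could not meet $\varphi_k$. Hence $z(t_{k+1})$ lies beyond $z^*$ in the direction of motion. After the reversal, $y$ rises to $y^*$ and then falls to $y^*-h(t_{k+1})$, a value larger than every $\underline y_i$ with $i\ge1$. This applies to all later intervals as well. So the counter stops increasing, and
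\begin{equation}\label{peak}
y(t)\ge y^*-h(t_{k+1}),\qquad t\ge t_{k+2}.
\end{equation}

\textbf{(i)} If $i_k\to\infty$, then \eqref{dom} eventually holds and the counter stops, a contradiction. So $i_k$ is eventually constant, which gives the bound on $u$. Suppose that $t_k\to t'<\infty$. Then $\dot z$ is bounded on $[0,t')$, so $y$ has a limit at $t'$. But $y$ drops by $h(t_k)\ge h(t')>0$ in every late switching interval, which is impossible. Since the state is bounded, $t_M=\infty$.

\textbf{(ii)} Condition \eqref{D} implies \eqref{dom} for large $t$. By \eqref{peak}, $y\to y^*$, and so $z\to z^*$. The lower bound on the speed gives $t_{k+1}-t_k\to0$. Therefore \eqref{peak} yields $y^*-y(t)\le h(t-1)\le r(t)$ for large $t$.
\end{proof}

\begin{remark}[Comparison with the Earlier Theorem]
Assumptions (A1)--(A5) of \cite{AOH}, with the fixed sign of $\phi_2$ that is implicit there, imply (H1)--(H3). They also supply a known bound $\underline\phi_2\le|\phi_2|$ and a signal $\bar\phi_1$, bounded when $z$ is bounded, which dominates $|\phi_1|$ up to an exponentially decaying term. Then $\rho(t)=1+\sup_{[0,t]}\bar\phi_1/\underline\phi_2$ is bounded and satisfies \eqref{D}. Under the hypotheses of \cite[Theorem~1]{AOH}, we thus obtain bounded signals and exact convergence, with no bound on the slope of $\Phi$.
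\end{remark}

\section{Unknown and Arbitrary Relative Degrees}

For $n>1$, reversing $u$ does not immediately reverse $z$. The controller must bring the unmeasured derivatives close to zero, although $y$ need not be differentiable. We assume (H1)--(H4) throughout this section.

\subsection{Bounds on the Unmeasured State}

Define the available signal $\bar u(t):=\max\{1,\sup_{[0,t)}|u|\}$, with $\bar u(0)=1$.

\begin{lemma}\label{lem1}
Let $z$ be bounded on $[0,t_M)$ and let $\bar u(t)$ be finite for $t<t_M$. Then there are $C_0$ and $p\in[0,1)$ such that, on $[0,t_M)$,
\[
|z^{(j)}|\le C_0\bar u\quad(1\le j<n),\qquad |\phi_1|\le C_0\bar u^{\,p}.
\]
\end{lemma}

\begin{proof}
By (H1), the bounds in (H2) and (H4) hold along the solution with fixed $c$ and $p$. Fix $t'\in(0,t_M)$. The claim is clear on $[0,t']$. For $t\ge t'$, let $S=1+\operatorname{ess\,sup}_{[0,t]}|z^{(n)}|<\infty$. Inequality \eqref{LK} with $\ell=t'S^{-1/n}$ gives $|z^{(j)}|\le CS^{j/n}$ on $[0,t]$, and hence $|\phi_1|\le CS^p$. By \eqref{p2}, $S\le C(S^p+\bar u(t))$. Since $p<1$, it follows that $S\le C\bar u(t)$.
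\end{proof}

\subsection{Regulator Design}

For a trial degree $m\ge1$, let $A$ be the $m\times m$ upper shift matrix, $B=(0,\dots,0,1)^T$ and $\Gamma=(1,0,\dots,0)$. Primes denote derivatives with respect to a scaled time $s$. Given $\tau\in(0,1]$, consider the regulator with input $w$ and output $v$:
\begin{equation}\label{reg}
\begin{gathered}
\epsilon q'=Aq+L(\epsilon^{-m}w-\Gamma q),\qquad q(0)=0,\qquad v=Kq,\\
\epsilon(s)=\epsilon_0\varphi(s),\qquad \varphi(s)=\max\{1-s,\tau\},\qquad 0\le s\le2 .
\end{gathered}
\end{equation}
The function $\varphi^m$ will serve as a monitoring function for $w$.

\begin{lemma}\label{lem2}
Given $m$ and $G\ge1$, there are $K$, $L$, $\epsilon_0\in(0,1)$ and $U\ge1$, independent of $\tau$, such that the following hold on any interval $[0,s_1]\subset[0,2]$.

\textbf{(a)} If $|w|\le\varphi^m$, then $\|q\|+|v|\le U$.

\textbf{(b)} Suppose that $e^{(m)}=\beta v+d$ and $|w-e|\le Ge^2$, where $\beta\in[1/G,G]$ and $d\in[-G,G]$ are measurable. Suppose also that $e(0)=0$ and $|e^{(j)}(0)|\le G$ for $1\le j<m$. Then $|w|\le\varphi^m/2$ and $|e^{(j)}|\le U\varphi$ for $0\le j<m$.
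\end{lemma}

\begin{proof}
Let $P>0$ solve $A^TP+PA-PBB^TP=-I$, and put $K=-GB^TP$. For $\beta\ge1/G$,
\[
(A+\beta BK)^TP+P(A+\beta BK)=-I+(1-2\beta G)PBB^TP\le-I .
\]
Choose $l\in\mathbb R^m$ with $A_0=A-l\Gamma$ Hurwitz, and $P_0>0$ with $A_0^TP_0+P_0A_0=-I$. For $\mu\in(0,1]$, let $L_j=l_j/\mu^j$ and $T_\mu=\operatorname{diag}(\mu^{m-1},\dots,\mu,1)$.

To prove (b), define $X_j=e^{(j-1)}/\epsilon^{m-j+1}$ for $1\le j\le m$, and $E=T_\mu^{-1}(X-q)$. Direct differentiation gives
\begin{align*}
\epsilon X'&=(A+\beta BK)X-\beta BKT_\mu E+R_1,\\
\epsilon E'&=\mu^{-1}A_0E+\beta BK(X-T_\mu E)+R_2,
\end{align*}
where
\[
R_1=Bd-\epsilon'\operatorname{diag}(m,\dots,1)X,\qquad R_2=T_\mu^{-1}\big(R_1-L\epsilon^{-m}(w-e)\big).
\]
Let $V=X^TPX+E^TP_0E$. The terms of $\epsilon V'$ not involving $R_1,R_2$ are at most
\[
-\|X\|^2-\mu^{-1}\|E\|^2+c_1\|E\|(\|X\|+\|E\|),
\]
with $c_1$ independent of $\mu$. Fix $\mu$ so small that this is at most $-3\lambda V$ for some $\lambda>0$. Since $|\epsilon'|\le\epsilon_0$ and $\epsilon^{-m}|w-e|\le G|e||X_1|$,
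\[
\epsilon V'\le-3\lambda V+c_2(\epsilon_0+|e|)V+c_2\sqrt V,
\]
where $c_2$ depends only on $m$ and $G$.

Put $\delta=\min\{\lambda/c_2,1/G\}$ and let $\epsilon_0<\delta$. As long as $|e|\le\delta$, we have $V\le\max\{V(0),(c_2/\lambda)^2\}$. Because $e(0)=0$, we also have $\|X(0)\|\le\sqrt m\,G\epsilon_0^{1-m}$. Hence
\[
\|X\|\le c_3\epsilon_0^{1-m},\qquad |e|=\epsilon^m|X_1|\le c_3\epsilon_0\varphi^m,
\]
with $c_3$ depending only on $m$ and $G$. Fix $\epsilon_0$ so that also $c_3\epsilon_0<\min\{\delta,1/4\}$. Then $|e|$ never reaches $\delta$, and $|w|\le2|e|\le\varphi^m/2$. Moreover, $|e^{(j)}|=\epsilon^{m-j}|X_{j+1}|\le c_3\epsilon_0^{1-m}\varphi$.

For (a), note that $A-L\Gamma$ is similar to $A_0/\mu$. In the time $\int ds/\epsilon$, the regulator is therefore a stable linear filter with input bounded by $\epsilon_0^{-m}$. Both claims follow for $U$ large enough.
\end{proof}

\subsection{A Self-Calibrating Search Step}

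A \emph{step} has an uncertainty level $k\ge1$, a trial degree $m$, an amplitude $M\ge1$, a time scale $\tau\in(0,1]$ and a direction $\sigma=\pm1$. It uses the constants
\[
\begin{gathered}
a=200\,k\,m!,\qquad W=150(ka+1),\qquad \ell=\frac1{64k^2m!\,W},\qquad b=\frac1{8k\ell^m},\\
W_1=3W+2kb,\qquad G=kW^3+W_1,\qquad D=a+b+W_1+2^mWU,
\end{gathered}
\]
where $U$ and the regulator are given by Lemma~\ref{lem2}. These constants depend only on $(k,m)$. If the step starts at $t_0$, we put $s=(t-t_0)/\tau$ and apply $u=\sigma Mv$ in three phases. An \emph{alarm} interrupts the step at once.

\begin{enumerate}
\item \emph{Sweep.} For $0\le s\le5$, apply $v=a$ and record $Y(s)=y(t_0+\tau s)$. The step is an \emph{advance} if $Y$ is strictly increasing on $[1,5]$, and a \emph{stop} otherwise. Let $s_c$ be the first of the numbers $2,4$ for which $Y$ is strictly monotone on $I=[s_c-1,s_c+1]$. If there is none, raise an alarm. Put $\kappa=1$ if $Y$ increases on $I$, and $\kappa=-1$ if it decreases.

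\item \emph{Return.} Apply $v=-b$. Wait for the first $s\ge5+\ell$ at which $\kappa y\ge\kappa Y(s_c+\frac12)$, and then for the first later instant $s_h$ at which $y=Y(s_c)$. Raise an alarm if $s_h$ has not occurred by $s=6$.

\item \emph{Hold.} For $s_h\le s\le s_h+2$, apply \eqref{reg} with clock $s-s_h$ and input
\begin{equation}\label{w}
w=(Y|_I)^{-1}(y)-s_c .
\end{equation}
Raise an alarm if $|w|$ reaches $\varphi^m$.
\end{enumerate}

The hold starts with $w=0$, and $\varphi\le1$, so \eqref{w} is well defined and continuous until an alarm. By Lemma~\ref{lem2}(a), every step satisfies
\begin{equation}\label{ub}
|u|\le DM,
\end{equation}
whatever the plant.

For the analysis, we scale with the \emph{true} degree $n$. The variable $\zeta(s)=\sigma(z(t)-z(t_0))/(M\tau^n)$ satisfies
\begin{equation}\label{zeta}
\zeta^{(n)}=\phi_2v+\sigma\phi_1/M,\qquad \zeta(0)=0,
\end{equation}
where derivatives of $\zeta$ are taken in $s$. The cost is a strictly unimodal function of $\zeta$. Let $\zeta^*$ be its maximizer.

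\begin{proposition}\label{pr1}
Suppose that $m=n$, that $1/k\le\phi_2\le k$ and $|\phi_1|\le M$ during the step, and that $|\zeta^{(j)}(0)|\le1$ for $1\le j<n$. Then: \textbf{(a)} as long as the step runs, it raises no alarm and $|\zeta|\le D$; \textbf{(b)} on completion, $\zeta\ge1$ and $|\zeta^{(j)}|\le2^{-n}D\tau$ for $1\le j<n$; \textbf{(c)} an advance ends with $\zeta\le\zeta^*$, and a stop occurs only if $\zeta^*\le D$.
\end{proposition}

\begin{proof}
\emph{Sweep.} By \eqref{zeta}, $199\,n!\le\zeta^{(n)}\le ka+1$. Taylor's formula and $\exp(5)<150$ give, for $0\le j\le n$,
\[
|\zeta^{(j)}|\le W\ \text{ on }[0,5],\qquad \zeta^{(j)}\ge1\ \text{ on }[1,5].
\]
Let $Z$ be the restriction of $\zeta$ to $[1,5]$. It is strictly increasing, so it takes the value $\zeta^*$ in at most one of the intervals $(1,3)$ and $(3,5)$. Hence $s_c$ exists. The step is an advance if and only if $\zeta^*\ge Z(5)$.

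\emph{Return.} Since $b\ge2k$, we have $-2kb\le\zeta^{(n)}\le-b/(2k)$. With $\theta=s-5\le1$, Taylor's formula gives $|\zeta^{(j)}|\le W_1$ for $0\le j<n$, and
\[
\zeta\ge Z(5)-2kb\,\theta^n,\qquad \zeta^{(j)}\le3W-\frac{b\,\theta^{n-j}}{2k\,n!}\quad(j=0,1).
\]
Our constants satisfy $2kb\ell^n=1/4$ and $b\ell^{n-1}/(2k\,n!)=4W$. Therefore $\zeta(5+\ell)\ge Z(5)-\frac14>Z(s_c+\frac12)$, and $\zeta$ strictly decreases for $\theta\ge\ell$. If the return lasted until $\theta=1$, then $\zeta$ would be negative, hence below $Z(s_c)$.

The first waiting condition is thus met at a position $\zeta_1\ge Z(s_c+\frac12)$. We claim that the cost differs from $Y(s_c)$ on $(Z(s_c),\zeta_1]$. If $\kappa=-1$, the cost is strictly decreasing on $[Z(s_c),\infty)$. If $\kappa=1$, it is strictly increasing on $[Z(s_c),Z(s_c+\frac12)]$, and by unimodality it is at least $Y(s_c+\frac12)$ on $[Z(s_c+\frac12),\zeta_1]$. This proves the claim. Consequently $s_h<6$ and $\zeta(s_h)=Z(s_c)$, even if the maximizer was crossed during the return.

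\emph{Hold.} The position cannot reach an endpoint of $Z(I)$ while $|w|<1$. Hence, up to any alarm,
\begin{equation}\label{chart}
\zeta=Z(s_c+w).
\end{equation}
The cost no longer appears in this relation.

If $n\ge2$, put $e=(\zeta-Z(s_c))/Z'(s_c)$. From $1\le Z'\le W$ and $|Z''|\le W$ we obtain $|w|\le W|e|$ and $|w-e|\le Ww^2/2\le W^3e^2$. Moreover, $e^{(n)}=g\zeta^{(n)}$ with $g=1/Z'(s_c)\in[1/W,1]$. If $n=1$, put $e=w$. The difference quotients of $Z$ lie in $[1,W]$, so again $e'=g\zeta'$ with a measurable $g\in[1/W,1]$.

In both cases, \eqref{zeta} shows that Lemma~\ref{lem2}(b) applies. So no alarm occurs. At the end, $|\zeta^{(j)}|\le WU\tau\le2^{-n}D\tau$ for $1\le j<n$. Finally, \eqref{chart} gives $1\le\zeta\le Z(5)\le D$ during the hold, and the remaining claims follow.
\end{proof}

\subsection{Monitoring and Tuning Rules}\label{sup}

The controller works in \emph{stages} $k=1,2,\dots$, which start at times $T_k$, with $T_1=0$. Stage $k$ uses steps of level $k$ and trial degree $m_k$, where $(m_k)=(1,\,1,2,\,1,2,3,\dots)$. Write $D_k$ for the corresponding constant $D$. At $T_k$, set
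\begin{equation}\label{init}
\Delta_k=\frac{2^{-k^2}}{D_k},\qquad N_k=\Big\lceil\frac k{\Delta_k}\Big\rceil,\qquad
\tau=\frac{\Delta_k}{\bar u(T_k)(kD_k)^k},\qquad M=\frac{\Delta_k}{\tau^{m_k}} .
\end{equation}

A \emph{run} repeats steps in one direction until a stop has been completed. A \emph{round} is a run with $\sigma=1$ followed by a run with $\sigma=-1$. A stage repeats rounds. When a round ends at time $t$, the parameters are updated by
\begin{equation}\label{upd}
(M,\tau)\leftarrow
\begin{cases}
(2M,\tau/2),&\text{if }M<\rho(t),\\
(M,\tau/2),&\text{if }M\ge\rho(t)\text{ and }M\tau>h(t),\\
(M,\tau),&\text{otherwise.}
\end{cases}
\end{equation}
Besides the alarms of the steps, there is an alarm if $y$ reaches $\underline y_k$, or if a run completes $N_k$ advances. Any alarm ends stage $k$ and starts stage $k+1$. This completes the definition of the controller.

Within stage $k$, the amplitude $M$ is nondecreasing, while $\tau$ and $M\tau$ are nonincreasing. By \eqref{ub} and \eqref{init},
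\begin{equation}\label{inv}
\tau\le1/D_k,\qquad M\ge\bar u(T_k)(kD_k)^k,\qquad \bar u(t)\le D_kM .
\end{equation}
Also $y(T_k)\ge\underline y_{k-1}=\underline y_k+2^{-k}$, so each stage has positive length, and $y>y(0)-1$ at all times. Thus $z$ stays in the compact interval $\mathcal Z=\{z:\Phi(z)\ge y(0)-1\}$, and $\eta$ is bounded. By \eqref{ub} and Lemma~\ref{lem1}, the state cannot escape during a step. A maximal solution therefore consists of infinitely many steps, each either completed or interrupted by an alarm.

\begin{proposition}\label{pr2}
Along every solution, only finitely many alarms occur.
\end{proposition}

\begin{proof}
Suppose that all stages occur. Let $c$, $C_0$ and $p$ be the constants of (H2), (H4) and Lemma~\ref{lem1} for the whole solution, and let $\alpha\in(0,1]$ be a H\"older exponent of $\Phi$ on $\mathcal Z$. These constants, and $C$ in this proof, are independent of $k$. Consider a stage with $m_k=n$ and $k\ge\max\{c,C_0,1/(1-p)\}$. We show that it has no alarm if $k$ is large.

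\emph{Alarms of the steps.} We have $1/k\le\phi_2\le k$. By \eqref{inv}, $M^{1-p}\ge kD_k$, so $|\phi_1|\le C_0(D_kM)^p\le M$. In the first step, for $1\le j<n$,
\[
|\zeta^{(j)}(0)|=\frac{\tau^j|z^{(j)}(T_k)|}{\Delta_k}\le\frac{C_0}{(kD_k)^k}\le1 .
\]
So Proposition~\ref{pr1} applies. If the step is completed, it ends with $|\zeta^{(j)}|\le2^{-n}D_k\tau\le2^{-n}$. An update \eqref{upd} multiplies the scaled derivatives by at most $2^n$. By induction, Proposition~\ref{pr1} applies to every step of the stage.

\emph{Motion of $z$.} Let $\Delta=M\tau^n$. It starts at $\Delta_k$, never increases, and decreases by a factor of at most $2^n$ per round. Within a run, let $x=\sigma(z^*-z)$, with initial value $x_0$. Each advance lowers $x$ by at least $\Delta$ and leaves it nonnegative. Hence the run has at most $|x_0|/\Delta$ advances, and it stays within $D_k\Delta$ of the segment joining its starting point to $z^*$.

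The final stop starts with $\min\{x_0,0\}\le x\le D_k\Delta$ and lowers $x$ by at most $D_k\Delta$. So the run ends with
\[
\min\{x_0,0\}-D_k\Delta\le x\le D_k\Delta .
\]
The second run of a round therefore has $x_0\ge-D_k\Delta$, and the round ends with $|z-z^*|\le2D_k\Delta$. The whole round stays within $2D_k\Delta$ of the segment joining its starting point to $z^*$.

\emph{The other two alarms.} It follows that, during the stage, $z$ stays within $4D_k\Delta_k=4\cdot2^{-k^2}$ of the segment joining $z(T_k)$ to $z^*$. On that segment $\Phi\ge y(T_k)$. Thus, for large $k$,
\[
y\ge\underline y_k+2^{-k}-C\,2^{-\alpha k^2}>\underline y_k .
\]
A run of the first round has at most $\operatorname{length}(\mathcal Z)/\Delta_k$ advances. A later run has at most $2^{n+2}D_k$ advances. For large $k$, both numbers are smaller than $k/\Delta_k=k2^{k^2}D_k\le N_k$.

Since $m_k=n$ for arbitrarily large $k$, some stage has no alarm. This is a contradiction.
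\end{proof}

\subsection{Global Convergence Result}

The last stage may have a wrong trial degree or too small an uncertainty level. The next proof therefore cannot use Proposition~\ref{pr1}. It relies on the absence of alarms.

\begin{theorem}\label{th2}
Consider \eqref{p1}--\eqref{p3}, with any relative degree $n\ge1$, and the controller of Section~\ref{sup}, which uses only $y$, $r$ and $\rho$. Assume (H1)--(H4). For every initial condition:

\textbf{(i)} $t_M=\infty$, and finitely many steps occur in each bounded time interval. The plant state and the regulator state are bounded, $z^{(j)}\to0$ for $1\le j<n$, and
\[
y(t)>y(0)-1,\qquad |u(t)|\le C\rho(t),\qquad t\ge0 .
\]

\textbf{(ii)} If \eqref{D} holds, in particular if $\rho(t)\to\infty$, then there is a finite $T$ such that
\begin{equation}\label{rate}
|z(t)-z^*|+\sum_{j=1}^{n-1}|z^{(j)}(t)|+y^*-y(t)\le r(t),\qquad t\ge T .
\end{equation}
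\end{theorem}

\begin{proof}
Let $k$ be the last stage, which exists by Proposition~\ref{pr2}. Constants may now depend on $k$. We write $M$ and $\tau$ for the values in force at time $t$. Every step of this stage is completed and lasts between $7\tau$ and $8\tau$. Every round lasts at most $16N_k\tau$.

\medskip\textbf{(i) Existence and boundedness.} By \eqref{upd}, $M\le\max\{M(T_k),2\rho(t)\}$. With \eqref{ub} and $\rho\ge1$, this gives $|u|\le C\rho$. It also shows that the first case of \eqref{upd} occurs finitely often in bounded time. So does the second, since it halves the nonincreasing quantity $M\tau$, and $h$ has a positive lower bound on bounded intervals. Thus $\tau$ is bounded away from zero on bounded intervals. The steps do not accumulate, and $t_M=\infty$.

Call the end of a round \emph{quiet} if the third case of \eqref{upd} applies. Every other case halves $\tau$. Summing a geometric series, we see that a quiet instant occurs within $32N_k\tau$ of the start of any round. At a quiet instant $t'$ we have $M\ge\rho(t')$ and $\tau\le M\tau\le h(t')$. Hence $\tau\to0$, and $[t-1,t]$ contains a quiet instant for all large $t$. By monotonicity, for large $t$,
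\begin{equation}\label{late}
M\ge\rho(t-1),\qquad M\tau\le h(t-1)=r(t)^t .
\end{equation}

Call a step \emph{one-sided} if $z\ne z^*$ on its closed time interval. In such a step $\Phi$ is injective on the range of $z$. So \eqref{w} gives
\begin{equation}\label{side}
\zeta(s)=\zeta(s_c+w(s)),\qquad s_h\le s\le s_h+2 .
\end{equation}
In particular, $\zeta(s_h)=\zeta(s_c)$.

We claim that, for large $t$,
\begin{equation}\label{der}
|z^{(j)}(t)|\le CM\tau^{n-j},\quad\text{that is,}\quad|\zeta^{(j)}|\le C,\qquad 1\le j\le n .
\end{equation}
For $j=n$, Lemma~\ref{lem1} and \eqref{inv} give $|z^{(n)}|\le CM$ on all of $[0,t]$. Let $n\ge2$. In any three consecutive steps, $z$ takes some value twice. Indeed, either one of them is one-sided, or $z=z^*$ occurs in both the first and the third. By Rolle's theorem, $\dot z$ vanishes in the interior of their union.

The $3(n-1)$ steps before the current one thus contain $n-1$ distinct zeros of $\dot z$. They lie in an interval ending at $t$ of length at most $C\tau$, because the time scale changes by a factor of at most $2$ between steps. By Rolle's theorem again, each of $\dot z,\dots,z^{(n-1)}$ vanishes somewhere in this interval. Successive integration of the bound on $z^{(n)}$ proves \eqref{der}.

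By \eqref{late} and \eqref{der}, $z^{(j)}\to0$ for $1\le j<n$. We already know that $z$ and $\eta$ are bounded, and $q$ is bounded by Lemma~\ref{lem2}(a). This proves (i).

\medskip\textbf{(ii) Convergence to the maximizer.} Consider a late one-sided step. On the last unit of its hold, $|w|<\tau^{m_k}\le\tau$. By \eqref{side} and \eqref{der}, $|\zeta-\zeta(s_c)|\le C\tau$ there. Applying \eqref{LK} to $\zeta-\zeta(s_c)$ with length $\tau^{1/n}$, we find that the step ends with
\[
|\zeta^{(j)}|\le C\tau^{1-j/n}\le C\tau^{1/n},\qquad 1\le j<n .
\]
The next step starts with a bound of the same form in its own scaled variables.

By \eqref{D} and \eqref{late}, $|\phi_1|\le\phi_2M$ for large $t$. In the sweep of that next step, \eqref{zeta} therefore gives $\zeta^{(n)}\ge\phi_2(a-1)\ge1/c$. Since $\tau\to0$, Taylor's formula yields
\[
\zeta'(s)\ge\frac1{c\,(n-1)!}-C\tau^{1/n}>0,\qquad 1\le s\le5 .
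\]
Thus, in every late step that follows a one-sided step, $z$ moves strictly monotonically in the direction $\sigma$ for $1\le s\le5$.

Suppose that $z\ne z^*$ throughout two consecutive late rounds. Then $z$ stays on one side of $z^*$, and all steps of these rounds are one-sided. Consider the run of the second round whose direction points toward $z^*$. In each of its sweeps, $z$ moves toward $z^*$ for $1\le s\le5$ without reaching it, so $Y$ is strictly increasing on $[1,5]$. All steps of this run are advances. The run can then end only by an alarm, which is impossible in the last stage.

Consequently, any two consecutive late rounds contain an instant at which $z=z^*$. For large $t$ there is such an instant in $[t-C\tau,t]$, within the current round or the two before it. Integrating \eqref{der} with $j=1$ from that instant gives
\[
|z(t)-z^*|\le CM\tau^n .
\]
Combine this with \eqref{der}, \eqref{late} and the H\"older bound on $\mathcal Z$. The left side of \eqref{rate} is then at most $Cr(t)^{\alpha t}$. For large $t$, this is at most $C4^{1-\alpha t}r(t)\le r(t)$.
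\end{proof}

\begin{remark}[Price of the Guarantees]
The constants $C$ and $T$ depend on the solution, and no uniform bound on them is claimed. The transient control and output derivatives may be very large. The controller stores a segment of $y$ and tests it for monotonicity. Its switching frequency and regulator gains grow without bound, even when $u$ is bounded.
\end{remark}

\subsection{Necessity of Information on the Drift}

When nothing is known about the drift, Theorem~\ref{th2} allows $|u|$ to grow, although as slowly as desired. This allowance cannot be removed.

\begin{theorem}\label{th3}
Fix $n\ge1$ and a deterministic causal controller whose only measurement is $y$. Suppose that, with the plant $z^{(n)}=u$, $y=-z^2$, it has a solution on $[0,\infty)$ with $z$ and $u$ bounded. Then there is a bounded measurable $d$ such that, with the plant
\[
\tilde z^{(n)}=u+d(t),\qquad y=1-\tilde z^2,
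\]
it has a solution satisfying $y^*-y(t)\ge1$ for all $t$. Both plants satisfy (H1)--(H4).
\end{theorem}

\begin{proof}
By \eqref{LK}, the derivatives of $z$ up to order $n$ are bounded. The same is then true of $\tilde z=\sqrt{1+z^2}$. Hence $d:=\tilde z^{(n)}-u$ is a bounded function of time, and $\tilde z$ solves the second plant equation with the same input $u$. Its output is $1-\tilde z^2=-z^2$. The controller sees the same signal in both cases, so this is a closed-loop solution. Along it $y\le0$, whereas $y^*=1$.
\end{proof}

\section{Application to Source Seeking}

One of the experiments in \cite{AOH} uses a moving light source. Exact tracking of moving optima by dither-based schemes with growing gains is studied in \cite{YDK2}. In our setting the motion of the source acts as one more matched disturbance.

\begin{corollary}
Assume (H1)--(H4), and replace \eqref{p3} by $y=\Phi(z-z_s(t))$. Let the unknown function $z_s$ have an absolutely continuous derivative of order $n-1$, with $z_s,\dots,z_s^{(n)}$ bounded. Then Theorem~\ref{th2} holds with $z-z_s$ in place of $z$, and with $\phi_1-z_s^{(n)}$ in place of $\phi_1$ in \eqref{D}.
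\end{corollary}

\begin{proof}
The variable $z-z_s$ satisfies \eqref{p1}--\eqref{p3} with drift $\phi_1-z_s^{(n)}$. Bounded shifts of $\xi$ and of the drift preserve (H1), (H2) and (H4).
\end{proof}

\noindent\textbf{Example.} Consider a cart $m_c\ddot z=-f\dot z+d(t)+u$. The mass $m_c>0$ and the coefficient $f\in\mathbb R$ are unknown, and the force $d$ is measurable with a known bound $\bar d$. A photosensor reads an intensity $J(z)>0$ that is locally Lipschitz, strictly unimodal and tends to zero as $|z|\to\infty$. With $y=\ln J(z)$, assumptions (H1)--(H4) hold. Take $\rho\equiv1+\bar d$ and any tolerance $r(t)\to0$. Theorem~\ref{th2}(i) gives $\dot z\to0$, so $\limsup|\phi_1/\phi_2|\le\bar d$ and \eqref{D} holds. The cart thus converges to the source from every initial position and velocity, with a bounded force. The controller is not told that the plant is of second order.

\section{Conclusions}

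Monitoring functions can deliver global and exact extremum seeking for the disturbed minimum-phase plants and unimodal costs described by (H1)--(H4), with no knowledge of the relative degree. The plant's own recorded motion replaces both the measurement of $z$ and the bounds on the slope of the cost. An ultimate bound on the drift-to-gain ratio suffices for bounded control. Without it, arbitrarily slow growth of the control suffices, and no deterministic controller fed by the cost alone can guarantee boundedness together with convergence. Measurement noise, limited switching frequency and several decision variables remain topics for further study.

\begin{thebibliography}{99}\small
\bibitem{AOH} N. O. Aminde, T. R. Oliveira, L. Hsu. Global output-feedback extremum seeking control with source seeking experiments. arXiv:2405.15879, 2024.
\bibitem{AORH} N. O. Aminde, T. R. Oliveira, V. H. P. Rodrigues, L. Hsu. Dither-free multivariable extremum seeking control via sliding mode and cyclic search. arXiv:2612.14142.
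\bibitem{DL} C. S. Draper, Y. T. Li. \emph{Principles of Optimalizing Control Systems and an Application to the Internal Combustion Engine}. ASME, 1951.
\bibitem{EF} D. Efimov, E. Fridman. An extremum seeking algorithm for 1D static maps with delay-based derivative estimation. \emph{European J. Control}, 2025.
\bibitem{FB} M. Fu, B. R. Barmish. Adaptive stabilization of linear systems via switching control. \emph{IEEE Trans. Automat. Control} 31, 1986.
\bibitem{GD} M. Guay, D. Dochain. Two-channel extremum seeking for nonlocal stabilization with state--input objectives. arXiv:2612.40023.
\bibitem{KP} H. K. Khalil, L. Praly. High-gain observers in nonlinear feedback control. \emph{Int. J. Robust Nonlinear Control} 24, 2014.
\bibitem{K} H. Kim. Output-feedback integral sliding-mode extremum seeking with super-twisting differentiation. arXiv:2611.08345.
\bibitem{KLT} T. G. Kolda, R. M. Lewis, V. Torczon. Optimization by direct search: new perspectives on some classical and modern methods. \emph{SIAM Review} 45, 2003.
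\bibitem{KU} S. K. Korovin, V. I. Utkin. Using sliding modes in static optimization and nonlinear programming. \emph{Automatica} 10, 1974.
\bibitem{KW} M. Krsti\'c, H.-H. Wang. Stability of extremum seeking feedback for general nonlinear dynamic systems. \emph{Automatica} 36, 2000.
\bibitem{L} A. Levant. Sliding order and sliding accuracy in sliding mode control. \emph{Int. J. Control} 58, 1993.
\bibitem{M} B. M{\aa}rtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. \emph{Systems Control Lett.} 6, 1985.
\bibitem{MPD} F. Mazenc, L. Praly, W. P. Dayawansa. Global stabilization by output feedback: examples and counterexamples. \emph{Systems Control Lett.} 23, 1994.
\bibitem{ME} S. Michalowsky, C. Ebenbauer. The multidimensional $n$-th order heavy ball method and its application to extremum seeking. \emph{Proc. IEEE Conf. Decision and Control}, 2014.
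\bibitem{OPNH} T. R. Oliveira, A. J. Peixoto, E. V. L. Nunes, L. Hsu. Control of uncertain nonlinear systems with arbitrary relative degree and unknown control direction using sliding modes. \emph{Int. J. Adapt. Control Signal Process.} 21, 2007.
\bibitem{SWHK} Y. Song, Y. Wang, J. Holloway, M. Krsti\'c. Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time. \emph{Automatica} 83, 2017.
\bibitem{S} R. Suttner. Extremum seeking control with an adaptive dither signal. \emph{Automatica} 101, 2019.
\bibitem{TNM} Y. Tan, D. Ne\v si\'c, I. Mareels. On non-local stability properties of extremum seeking control. \emph{Automatica} 42, 2006.
\bibitem{YDK} C. T. Yilmaz, M. Diagne, M. Krsti\'c. Exponential and prescribed-time extremum seeking with unbiased convergence. arXiv:2401.00300.
\bibitem{YDK2} C. T. Yilmaz, M. Diagne, M. Krsti\'c. Perfect tracking of time-varying optimum by extremum seeking. arXiv:2402.14178.
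\end{thebibliography}

\end{document}
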